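# A sharp sparsity threshold for solving the constrained $\ell_0$ regularization problem exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained $\ell_0$ regularization problem asks for a sparsest vector that fits $m$ noisy linear measurements to within the noise level. We determine up to what sparsity a global minimizer can be computed when the matrix has restricted isometry constants of the optimal order, the noise is Gaussian with known norm, and nothing is assumed about the sizes of the signal entries. The threshold is $m^{2/3}$. Below it, up to logarithmic factors, a greedy exchange algorithm returns a global minimizer in polynomial time with probability tending to one, for every such matrix and every signal. At sparsity $m^{2/3+\varepsilon}$, even the optimal value cannot be computed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both results carry over to the exact penalty problem of Zhang and Li. Beyond the threshold, we bound the number of superfluous nonzeros that the algorithm uses.

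## 1. Introduction

In sparse reconstruction one observes
$$b=Ax^*+\eta, \tag{1.1}$$
where $A$ is a known $m\times n$ real matrix with $3\le m\le n$, the signal $x^*$ has few nonzero entries, and $\eta$ is noise. We write $\|x\|_0$ for the number of nonzero entries of $x$, $\#S$ for the cardinality of a set $S$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Given a noise level $\sigma$, the constrained $\ell_0$ regularization problem is
$$\min\{\|x\|_0:\ \|Ax-b\|\le\sigma,\ x\in\mathbb R^n\}. \tag{1.2}$$
Its optimal value is denoted by $H(\sigma)$, and an optimal solution means a global minimizer.

Zhang and Li [17] described the optimal solutions of (1.2) and compared them with those of penalty problems. They showed that $H$ is a step function, and that there are infinitely many optimal solutions when $\sigma$ lies strictly between two consecutive jumps. They found that the least squares penalty can miss all of these solutions for every penalty parameter. In contrast,
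$$\min\Big\{\|x\|_0+\frac\lambda2(\|Ax-b\|-\sigma)_+^2:\ x\in\mathbb R^n\Big\} \tag{1.3}$$
has the same optimal solutions as a feasible problem (1.2) once $\lambda$ exceeds some $\lambda^*$ depending on the data. The purpose of such a reformulation is to compute an optimal solution. We ask when this can be done in polynomial time.

Earlier answers are of three types. The first is hardness. Problem (1.2) is NP-hard [15], and hardness persists under Gaussian noise for matrices far from restricted isometries [9, 18]. Inapproximability is also known in terms of the coherence [7] and the restricted condition number [14]. Çivril [7] asked for complexity results in terms of restricted isometry constants, and for exact algorithms. The second type is approximation: the algorithms in [1, 13, 15] lose at least a constant factor in the residual or in the sparsity. The third type identifies the support of $x^*$, assuming that all its nonzero entries stand well above the noise [6, 8, 11, 19].

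Without that assumption, an optimal solution of (1.2) may omit true indices and include false ones, and many supports compete. We know of no earlier result that solves (1.2) exactly in this situation for general compressed sensing matrices.

Let $a_i$ be the $i$th column of $A$, and let $A_\Lambda$ consist of the columns indexed by $\Lambda$. We use the following hypothesis, with a parameter $M\le m$.

**H1.** *For every $\Lambda$ with $\#\Lambda\le M$, we have $\|A_\Lambda^\top A_\Lambda-I\|\le\sqrt{\#\Lambda/M}$.*

Normalized Gaussian and random sign matrices satisfy H1 with high probability for $M=cm/\log n$. Normalized random rows of a Hadamard or discrete cosine matrix do so for $M=cm/\log^4n$. Both facts follow by applying [10, Theorems 9.2 and 12.31] at each order.

Suppose that $\|x^*\|_0\le s$ and $\eta\sim N(0,\tau^2I)$, where $\tau>0$ is arbitrary. Since $s$ is only an upper bound, we take $s\ge\sqrt m$. The results are as follows.

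- For $\sigma=\|\eta\|$, an exchange algorithm that receives only $(A,b,\sigma)$ returns an optimal solution of (1.2) in polynomial time, except with probability $Cs^{3/2}\log^3n/M$. This holds for every $A$ satisfying H1 and every $x^*$. A nonrandom upper bound on the noise may be used instead (Theorem 4.2).
- The exponent $2/3$ cannot be improved by any algorithm. For $\sigma=\|\eta\|$, $M=cm/\log n$ and $s=m^{2/3+\varepsilon}$, computing $H(\sigma)$ in polynomial time with probability $2/3$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.2).
- For all $s\le cM/\log^2n$, the algorithm returns with high probability a feasible vector with at most $H(\sigma)+1+Cs^3\log^3n/M^2$ nonzeros (Theorem 3.4).

The step structure found in [17] is what makes the first result possible. One need not find the best support of size $H(\sigma)$, since any feasible support of that size is optimal. We show, up to logarithms, that a locally optimal support differs from the best one in at most $s^2/m$ indices. Each of them costs a fraction $s/m$ of a step, and the product $s^3/m^2$ is small when $s\ll m^{2/3}$. The hardness has a different cause. A group of $s$ columns can transmit an interaction of relative strength $s/m$ between a few entries of size about $\sqrt s$, and the noise no longer masks it when $s/m\gg1/\sqrt s$.

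The algorithm is a variant of orthogonal matching pursuit with replacement, due to Jain, Tewari and Dhillon [13]. Our stable supports correspond to the $L$-stationary points of Beck and Eldar [2]. Using random gaps to turn near-optimality into optimality is an idea from smoothed analysis [3]. Bounding a thin Gaussian layer by the mass lying beyond it is in the spirit of Nazarov [16].

Section 2 introduces the algorithm and the deterministic estimates. Section 3 compares stable supports with best supports under Gaussian noise. Exact solvability is proved in Section 4 and hardness in Section 5. Section 6 concludes, and the appendix bounds the running time.

## 2. Stable supports and an exchange algorithm

This section collects the facts that hold for every $b$. In Sections 2–4 we assume H1, put $\ell:=\log n$, and let $s$ be an integer with
$$\sqrt m\le s\le c_0M/\ell^2. \tag{2.1}$$
The letters $C,c$ denote positive absolute constants that may change from line to line. They do not depend on $c_0$, a sufficiently small absolute constant chosen last. In particular, (2.1) makes $M$, $s$ and $\ell$ larger than any prescribed constant.

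**Definition 2.1.** For an index set $S$, let $x^S$ be the least squares solution supported in $S$. Put
$$r^S:=b-Ax^S,\qquad R(S):=\|r^S\|^2,\qquad u^S:=A^\top r^S,$$
and, for nonempty $S$,
$$T(S):=\min_{i\in S}|x_i^S|,\qquad U(S):=\max_{j\notin S}|u_j^S|.$$
The set $S^+$ is obtained from $S$ by exchanging an index attaining $T(S)$ for one attaining $U(S)$. We call $S$ *stable* if
$$U(S)^2\le(1+5/\sqrt M)\,T(S)^2.$$
A *best $k$-set* is a set attaining $R_k:=\min\{R(S):\#S=k\}$.

The vector $u^S$ vanishes on $S$. The sequence $R_k$ is nonincreasing, and $H(\sigma)$ is the least $k$ with $R_k\le\sigma^2$.

**Algorithm 1.** Given $(A,b,\sigma)$, start from $S=\emptyset$.

1. If $R(S)\le\sigma^2$, return $x^S$.
2. Add to $S$ an index $j\notin S$ maximizing $|u_j^S|$.
3. While $R(S^+)<R(S)-U(S)^2/m$, replace $S$ by $S^+$. Then go to Step 1.

The $k$th execution of Steps 2 and 3 is called stage $k$.

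**Lemma 2.2.** *For $1\le k\le2s$, every best $k$-set is stable, and so is the set at the end of stage $k$.*

*Proof.* Both kinds of set satisfy $R(S^+)\ge R(S)-U^2/m$. If $i$ leaves and $j$ enters, H1 gives
$$R(S^+)\le\|r^S+x_i^Sa_i-u_j^Sa_j\|^2\le R(S)-2U^2+(1+\sqrt{2/M})(T^2+U^2).$$
Hence $(1-\sqrt{2/M}-1/m)U^2\le(1+\sqrt{2/M})T^2$, which implies stability. ∎

**Proposition 2.3.** *For $k\le2s$, stage $k$ makes at most $Ck^2m\log m$ exchanges.*

The proof is in the appendix.

We next compare distinct sets $S,S'$ with $\#S'\le\#S\le2s$. Write $x,r,u,T,U$ for the quantities of $S$, and use primes for those of $S'$. Set
$$V:=S\setminus S',\qquad V':=S'\setminus S,\qquad L:=\#V\ge1,\qquad w:=(x-x')_{V\cup V'},$$
and
$$\theta=\theta_L:=5\sqrt{L/M}+6s/M.$$
By (2.1), $\theta\le1/100$.

**Lemma 2.4.** *There is a symmetric matrix $G$ with $\|G-I\|\le\theta$ and $u'_V=(Gw)_V$. Moreover,*
$$\begin{aligned}R(S')-R(S)&\ge(1-\theta)\|w\|^2-2\|u_{V'}\|\,\|x'_{V'}\|\\&\ge(1-\theta)\|x_V\|^2-\frac{\|u_{V'}\|^2}{1-\theta}.\end{aligned} \tag{2.2}$$
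*If $S$ is stable, then*
$$R(S')-R(S)\ge(1-\theta)\sum_{i\in V}(x_i^2-T^2)+(\#S-\#S')T^2-4\theta LT^2. \tag{2.3}$$

*Proof.* Let $D:=V\cup V'$, and let $P$ be the orthogonal projection onto the range of $A_{S\cap S'}$. Define $G:=A_D^\top(I-P)A_D$. By H1, $\|A_{S\cap S'}^\top A_D\|\le\sqrt{4s/M}$, so
$$\|A_D^\top PA_D\|\le\frac{4s/M}{1-\sqrt{4s/M}}\le\frac{6s}M.$$
Together with $\#D\le2L$, this gives $\|G-I\|\le\theta$.

Since $Pr=Pr'=0$, we have $r'-r=(I-P)A_Dw$. Multiplying by $A_V^\top$ gives $u'_V=(Gw)_V$. Expanding $\|r'\|^2$ gives
$$R(S')-R(S)=w^\top Gw-2\langle u_{V'},x'_{V'}\rangle,$$
which proves the first inequality of (2.2). The second follows by writing $\|w\|^2=\|x_V\|^2+\|x'_{V'}\|^2$ and minimizing over $\|x'_{V'}\|$. For stable $S$ we have $\|u_{V'}\|^2/(1-\theta)\le(1+3\theta)T^2\,\#V'$, and (2.3) follows. ∎

Let $S$ be stable with $T>0$. We call $S'\ne S$ a *rival* of $S$ if $\#S'\le\#S$ and
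$$R(S')-R(S)\le\tfrac12(\#S-\#S')T^2+20\theta LT^2. \tag{2.4}$$
Rivals are controlled by the number of nearly minimal coefficients,
$$N(S,h):=\#\{i\in S:\ |x_i|<(1+h)T\}.$$

**Lemma 2.5.** *Let $S$ be stable with $T>0$ and $\#S\le2s$. Every other stable set of the same cardinality is a rival of $S$. For every rival $S'$, the following hold:*

(i) *$N(S,25\theta)\ge L/2$.*

(ii) *$\#S-\#S'\le48\theta L$.*

(iii) *$LT^2\le4\|u_{V'}\|^2$.*

(iv) *If $\#S'=\#S$, then $|T-U|\le22\theta T$.*

*Proof.* Let $S'$ be stable with $\#S'=\#S$, and put $y:=\|x'_{V'}\|\ge\sqrt L\,T'$. By (2.2), and by (2.3) with the two sets interchanged,
$$(1-\theta)y^2-2\sqrt L\,Uy\le R(S')-R(S)\le4\theta y^2.$$
Thus $y^2\le4LU^2/(1-5\theta)^2\le5LT^2$, and (2.4) holds.

Now let $S'$ be any rival. From (2.3) and (2.4),
$$(1-\theta)\sum_{i\in V}(x_i^2-T^2)+\tfrac12(\#S-\#S')T^2\le24\theta LT^2.$$
This proves Item (ii) and bounds the sum by $25\theta LT^2$. An index with $|x_i|\ge(1+25\theta)T$ contributes at least $50\theta T^2$ to the sum, which proves Item (i).

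Since $\#S-\#S'\le L$, (2.2) and (2.4) give $\|u_{V'}\|^2\ge(1-\theta)(\frac12-21\theta)LT^2$, and Item (iii) follows. For equal cardinalities they give $U^2\ge(1-\theta)(1-21\theta)T^2$. With stability, this proves Item (iv). ∎

The last lemma of this section says that a best set stays best when all its coefficients are pushed away from zero in a balanced way.

**Lemma 2.6.** *Let $S$ be a best $k$-set for $b$, with $1\le k\le2s$ and $T>0$. Let $d$ be supported in $S$, and suppose that for some $\xi>0$,*
$$\xi T\le d_i\operatorname{sign}(x_i)\le3\xi|x_i|\qquad(i\in S).$$
*Then $S$ is the unique best $k$-set for $b+Ad$.*

*Proof.* For the data $b+tAd$, the coefficients of $S$ are $x+td$, and its residual does not depend on $t$. Fix another $k$-set $S'$, and let $\varphi(t)$ be $R(S')-R(S)$ for these data. Then $\varphi$ is a convex quadratic with $\varphi(0)\ge0$.

Suppose $\varphi(t)=0$ with $t\ge0$, and apply Lemma 2.4 at this $t$. We keep $T$ and $U$ for the original data. By (2.2) and stability,
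$$\|w\|^2\le4LU^2/(1-\theta)^2\le5LT^2.$$
For $i\in V$, the entry $w_i=x_i+td_i$ has the sign of $x_i$, and $|w_i|\ge|x_i|$. Therefore
$$\tfrac12\varphi'(t)=\langle d_V,u'_V\rangle\ge\langle d_V,w_V\rangle-\theta\|d_V\|\|w\|\ge\xi LT^2-3\xi\theta\|w\|^2>0.$$
If $\varphi(0)=0$, convexity now gives $\varphi(1)>0$. If $\varphi(0)>0$, a first positive zero would have nonpositive derivative, so there is none. In both cases $\varphi(1)>0$. ∎

## 3. Relationship between stable supports and best supports

We now show that Gaussian noise keeps all rivals close to the best set. Let $b$ be given by (1.1), with $\|x^*\|_0\le s$ and $\eta\sim N(0,\tau^2I)$. The problem and the algorithm are invariant under a common scaling of $b$ and $\sigma$. We therefore take $\tau=1$, except in the statements of the theorems.

Define the event
$$\mathcal G:=\big\{\|A^\top\eta\|_\infty\le4\sqrt\ell,\ \ \big|\|\eta\|-\sqrt m\big|\le4\sqrt\ell\big\}.$$
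Gaussian concentration [4] gives $\mathbb P(\mathcal G^c)\le n^{-3}$. On $\mathcal G$ we have $|\|\eta\|^2-m|\le s\ell$.

By H1, distinct sets of at most $2s$ columns are linearly independent and span distinct subspaces. Hence almost every $b$ is *generic*: for each $1\le k\le2s$, the best $k$-set is unique and its coefficients have distinct nonzero moduli.

Put $v^S:=A(x^S-x^*)=\eta-r^S$. On $\mathcal G$,
$$\|u^S_\Lambda\|\le4\sqrt{\ell\,\#\Lambda}+2\|v^S\|\qquad(\#\Lambda\le2s). \tag{3.1}$$

**Lemma 3.1.** *On $\mathcal G$, every $S$ with $\#S\le2s$ and $R(S)\le m+2s\ell$ satisfies*
$$\|v^S\|^2+|\langle\eta,v^S\rangle|\le Cs\ell.$$

*Proof.* The vector $x^S-x^*$ has at most $3s$ nonzeros, so $|\langle\eta,v^S\rangle|\le C\sqrt{s\ell}\,\|v^S\|$. Combine this with $\|v^S\|^2-2\langle\eta,v^S\rangle=R(S)-\|\eta\|^2\le3s\ell$. ∎

The next lemma is the central estimate. The best set depends on the noise in a complicated way, so its coefficients are not Gaussian. We instead construct an injective map that preserves the best set and greatly expands volume wherever many coefficients are nearly minimal.

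**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. Fix $1\le k\le2s$ and $h\ge1/s$. Let $\mathcal B$ be the event that $b$ is generic, $\mathcal G$ holds, $R_k\le m+2s\ell$, and the best $k$-set $S$ satisfies*
$$hT\sqrt\ell\le1/20,\qquad N(S,h)\ge C_1\ell sh.$$
*Then $\mathbb P(\mathcal B)\le n^{-5}$.*

*Proof.* Put $\xi:=1/(4s)$, $\alpha:=\xi/h\le1/4$ and $\alpha':=\alpha/(1+2\xi)$. For generic $b$ with best $k$-set $S$, define $d$, supported in $S$, by
$$d_i:=\operatorname{sign}(x_i)\big[2\xi|x_i|-\alpha\big((1+h)T-|x_i|\big)_+\big],$$
and let $\Psi(b):=(b+Ad)/(1+2\xi)$.

We first show that $\Psi$ is injective. Since $\xi T\le d_i\operatorname{sign}(x_i)\le2\xi|x_i|$, Lemma 2.6 shows that $S$ is the unique best $k$-set for $\Psi(b)$. Its new residual is $r/(1+2\xi)$. Its new coefficients $y_i$ have the signs of the $x_i$, and
$$|y_i|=|x_i|-\alpha'\big((1+h)T-|x_i|\big)_+.$$
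For given $T$, the right side is strictly increasing in $|x_i|$. In particular, $\min_{i\in S}|y_i|=(1-\alpha'h)T$. Thus $\Psi(b)$ determines in turn $S$, $r$, $T$, $x$ and $b$.

Next we compute the Jacobian. Partition the generic data according to $S$, the signs of the $x_i$, the index attaining $T$, and the set of indices counted by $N:=N(S,h)$. On each of these finitely many pieces, $\Psi$ is linear and is triangular in the coordinates $(x_S,r)$. Its determinant is
$$J=(1+2\xi)^{-(m-k)}(1-\alpha'h)(1+\alpha')^{N-1},$$
so
$$\log J\ge\tfrac34\alpha N-2\xi m-1. \tag{3.2}$$

Finally, let $\pi$ be the density of $b$, and let $b\in\mathcal B$. We have $\Psi(b)-b=Az-\xi'r$, where $z:=y-x$ and $\xi':=2\xi/(1+2\xi)$. The two terms are orthogonal, so
$$\log\frac{\pi(\Psi(b))}{\pi(b)}=-\langle\eta,Az\rangle-\tfrac12\|Az\|^2+\xi'\langle\eta,r\rangle-\tfrac12\xi'^2\|r\|^2.$$
The vector $z$ has $N$ nonzeros, each of modulus at most $\alpha hT$. Hence
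$$|\langle\eta,Az\rangle|+\tfrac12\|Az\|^2\le N\big(4\alpha hT\sqrt\ell+\alpha^2h^2T^2\big)\le\alpha N/4.$$
Lemma 3.1 gives $\langle\eta,r\rangle\ge m-Cs\ell$. Also $\|r\|^2\le2m$, $0\le2\xi-\xi'\le4\xi^2$ and $\xi^2m\le1$. Thus
$$\xi'\langle\eta,r\rangle-\tfrac12\xi'^2\|r\|^2\ge2\xi m-C\ell.$$
Adding (3.2), we obtain
$$\log\frac{J\,\pi(\Psi(b))}{\pi(b)}\ge\frac{\alpha N}2-C\ell\ge\Big(\frac{C_1}8-C\Big)\ell\ge5\ell$$
when $C_1$ is large. By injectivity, $1\ge\int_{\Psi(\mathcal B)}\pi\ge n^5\,\mathbb P(\mathcal B)$. ∎

**Proposition 3.3.** *There is an event $\mathcal E\subseteq\mathcal G$ of probability at least $1-n^{-2}$ on which $b$ is generic and the following holds. If $1\le k\le2s$ and $R_k\le m+2s\ell$, then every rival of the best $k$-set satisfies*
$$L\le\frac{C\ell^2s^2}M,\qquad\theta_L\le\frac{C\ell s}M,\qquad20\theta_LL\le\Delta:=\frac{C_2\ell^3s^3}{M^2},$$
*where $C_2$ is an absolute constant.*

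*Proof.* Remove from $\mathcal G$ the nongeneric data and the events of Lemma 3.2 with $h=25\theta_L$, for all $k,L\le2s$. These values of $h$ are allowed because $s\ge\sqrt M$. The remaining event $\mathcal E$ has the stated probability.

Consider a rival. If $25\theta_LT\sqrt\ell\le1/20$, then Item (i) of Lemma 2.5 gives $L\le C\ell s\theta_L$. Otherwise, Item (iii) of that lemma, (3.1) and Lemma 3.1 give
$$L\le Cs\ell/T^2\le Cs\ell^2\theta_L^2\le C\ell s\theta_L,$$
because $\ell\theta_L\le1$ by (2.1). In both cases $L\le C\ell s(\sqrt{L/M}+s/M)$, and the three bounds follow. ∎

This already shows that Algorithm 1 is nearly optimal throughout the range (2.1).

**Theorem 3.4.** *Assume H1 and (2.1). With probability at least $1-n^{-2}$, for every $\sigma$ with $\|\eta\|^2\le\sigma^2\le\tau^2(m+s\log n)$, Algorithm 1 returns a feasible vector with at most*
$$H(\sigma)+1+\frac{Cs^3\log^3n}{M^2}$$
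*nonzero entries.*

*Proof.* Work on $\mathcal E$. Since $x^*$ is feasible, $H(\sigma)\le s$. Also $3\Delta+1\le s$ by (2.1). Suppose stage $k=H(\sigma)+j\le2s$, with $j\ge0$, ends with an infeasible set. It suffices to show $j\le3\Delta$.

The best $k$-set $S$ is feasible, and the set at the end of the stage is a rival of $S$. Hence $\sigma^2<R(S)+\Delta T^2$. If $j>3\Delta$, a best $H(\sigma)$-set $S'$ satisfies
$$R(S')\le\sigma^2<R(S)+jT^2/2,$$
so it is a rival too. Item (ii) of Lemma 2.5 then gives $j\le3\Delta$, a contradiction. ∎

## 4. Exact solution of problem (1.2) below the threshold

When $\Delta$ is small, Algorithm 1 can fail only if $\sigma^2$ lies just above one of the values $R_k$. In this section we show that this is unlikely, by moving the noise along a suitable line. We start with an elementary lemma.

**Lemma 4.1.** *Let $Z_0\le\dots\le Z_K$ be continuous piecewise polynomial functions on a compact interval $I$. Let $\nu>0$, $\Gamma\ge1$ and $0<\beta\le1/2$. Suppose that $\nu\le Z_k'\le\Gamma\nu$ almost everywhere on $\{|Z_k|\le\nu\}$, for every $k$. Then the set of points at which*
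$$0\le Z_k<\beta\min\{Z_k-Z_{k-1},\,\nu\}\quad\text{for some }k\ge1 \tag{4.1}$$
*has measure at most $\beta(2\Gamma|I|+1)$.*

*Proof.* The truncation of each $Z_k$ to $[-\nu,\nu]$ is nondecreasing and $\Gamma\nu$-Lipschitz. Therefore the sets $I_k:=\{Z_{k-1}<0\le Z_k\}$ are disjoint intervals.

Suppose (4.1) holds at $t$, and put $z:=Z_k(t)$. Then $Z_{k-1}(t)<-z/(2\beta)$ and $z/(2\beta)<\nu$. In particular $t\in I_k$. The lower bound on the derivative gives $t-\inf I_k\le z/\nu\le\beta$. The upper bound gives
$$I\cap\big[t,\ t+z/(2\beta\Gamma\nu)\big]\subseteq I_k.$$
Unless $I_k$ contains the right endpoint of $I$, it follows that $t-\inf I_k\le2\beta\Gamma|I_k|$. At most one $I_k$ contains that endpoint. Summing over $k$ completes the proof. ∎

We can now prove the main positive result.

**Theorem 4.2.** *Let $A$ satisfy H1, let $s\ge\sqrt m$ be an integer, and let $\|x^*\|_0\le s$. Let $\eta\sim N(0,\tau^2I)$ with $\tau>0$. Denote by $\mathcal F$ the event that Algorithm 1 does not return an optimal solution of (1.2) within $Cs^3m\log m$ exchanges.*

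(i) *If $\sigma=\|\eta\|$, then*
$$\mathbb P(\mathcal F)\le\frac{Cs^{3/2}\log^3n}M.$$

(ii) *If $\sigma$ is nonrandom and $\sigma^2\le\tau^2(m+s)$, the same bound holds for $\mathbb P(\mathcal F\cap\{\|\eta\|\le\sigma\})$.*

*Proof.* Put $\delta:=\ell^2s^{3/2}/M$. The required bound is $C\ell\delta$, so we may assume $\ell\delta\le c_0$. Then (2.1) holds, $\Delta\le C\delta$ and $3\Delta<1$. Also $\ell^3\le\sqrt s$, because $M\le s^2$. Since $M\le n$, events of probability $O(n^{-2})$ may be discarded. Write $Z_k:=\sigma^2-R_k$.

We first describe a failure on $\mathcal E\cap\{\|\eta\|\le\sigma\}$. Let $k:=H(\sigma)\le s$. The algorithm cannot stop before stage $k$. If it stops there, its output is optimal, and Proposition 2.3 bounds the number of exchanges. So on $\mathcal F$ we have $k\ge1$, and the best $k$-set $S$ has an infeasible rival $S'$ of the same cardinality. Thus
$$0\le Z_k<20\theta_LLT^2.$$
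As $3\Delta<1$, Item (ii) of Lemma 2.5 shows that no $(k-1)$-set is a rival of $S$. Hence $Z_k-Z_{k-1}>T^2/2$. By Proposition 3.3 and Item (iii) of Lemma 2.5,
$$0\le Z_k<C\delta\,(Z_k-Z_{k-1}),\qquad Z_k<\frac{C\ell s}M\,\|u_{V'}\|^2. \tag{4.2}$$

*Proof of Item (ii).* By (3.1) and Lemma 3.1, $\|u_{V'}\|^2\le Cs\ell$. So (4.2) implies (4.1) with $K=s$, $\nu=\sqrt m$ and $\beta=C\delta$.

Write $\eta=t\omega$ with $t=\|\eta\|$, and condition on the unit vector $\omega$. The event $\mathcal G$ confines $t$ to an interval of length at most $8\sqrt\ell$. For a fixed set $S$,
$$\frac d{dt}R(S)=2\langle r^S,\omega\rangle=2t-2\langle v^S,\omega\rangle.$$
By Lemma 3.1, this lies in $[\sqrt m,3\sqrt m]$ for a best $k$-set whenever $|Z_k|\le\sqrt m$. Apply Lemma 4.1 in the variable $-t$. Since the density of $t$ is bounded by an absolute constant, the probability is at most $C\delta\sqrt\ell$.

*Proof of Item (i).* Now $\sigma$ moves with the noise, so a different line is needed. It depends on the effective sparsity of the signal. Define
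$$q:=\sum_i\min\{1,|x_i^*|^2\},\qquad K:=\min\{s,\lceil64(q+\ell)\rceil\}\ \ge\ \max\{q,\ell\}.$$
Let $B:=\{i:|x_i^*|>1\}$ and $f:=\sum_{i\notin B}x_i^*a_i$. Then $\#B\le q$ and $\|f\|^2\le2q$.

We claim that $H(\sigma)\le K$ with probability $1-O(n^{-4})$. This is clear if $K=s$. Otherwise, fix $S_1\supseteq B$ with $\#S_1=K$, and let $P$ project onto the range of $A_{S_1}$. By Gaussian and chi-square tail bounds, with probability $1-O(n^{-4})$,
$$\sigma^2-R(S_1)=\|P\eta\|^2-2\langle(I-P)f,\eta\rangle-\|(I-P)f\|^2\ge\frac K2-8\sqrt{q\ell}-2q\ge0.$$
This proves the claim.

We may also assume
$$\|A^\top\eta\|_\infty\le4\sqrt\ell,\qquad|\langle\eta,f\rangle|\le4\sqrt{q\ell}. \tag{4.3}$$
For $\#S\le K$, the vector $v^S+f$ is a combination of at most $2K$ columns. So (4.3) gives $|\langle\eta,v^S\rangle|\le C\sqrt{K\ell}\,\|v^S\|+CK\ell$. Arguing as in Lemma 3.1, we get
$$\|v^S\|^2\le CK\ell\qquad\text{whenever }\#S\le K\text{ and }R(S)\le\|\eta\|^2+K. \tag{4.4}$$
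In a failure, (3.1) therefore gives $\|u_{V'}\|^2\le CK\ell$, and (4.2) becomes
$$0\le Z_k<C\delta\min\{Z_k-Z_{k-1},\sqrt K\}\quad\text{for some }1\le k\le K. \tag{4.5}$$
Let $C_3\ge1$ be a large absolute constant. We distinguish two cases.

*Case 1: $q\ge C_3\ell$.* Here $K\le Cq$. Write $\eta=\eta_0+\eta_1$, where $\eta_0$ and $\eta_1$ are independent centered Gaussian vectors with covariances $(1-\frac1{64\ell})I$ and $\frac1{64\ell}I$. With $g(z):=\min\{1,(z-1)_+\}$, define
$$d_i:=-\operatorname{sign}(x_i^*)\,\min\{1,|x_i^*|\}\;g\big(-\operatorname{sign}(x_i^*)\langle a_i,\eta_0\rangle\big).$$
The norm $\|d\|$ is a $2$-Lipschitz function of $\eta_0$, and $\mathbb E\|d\|^2\ge cq$. If $C_3$ is large, Gaussian concentration gives $\|d\|\ge c\sqrt K$ with probability at least $1-n^{-3}$.

Fix such an $\eta_0$, and put $e:=Ad/\|Ad\|$. Condition also on the component of $\eta_1$ orthogonal to $e$. The remaining variable $t:=\langle\eta_1,e\rangle$ has density at most $C\sqrt\ell$. Let $I$ be the set of $t\in[-1,1]$ for which (4.3) holds and $\|A^\top\eta_1\|_\infty\le1/2$. These conditions are closed and convex, so $I$ is a compact interval, possibly empty. The unconditional probability that $t\notin I$ is $O(n^{-3})$.

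For a fixed set $S$,
$$\frac d{dt}\big(\|\eta\|^2-R(S)\big)=2\langle e,v^S\rangle.$$
Let $t\in I$, and let $S$ be a best $k$-set with $0\le k\le K$ and $|Z_k|\le K$. By (4.4), the derivative is at most $C\sqrt{K\ell}$. To bound it from below, put $z:=x^S-x^*$ and consider an index with $d_i\ne0$.

- If $i\in S$, then $\langle a_i,v^S\rangle=\langle a_i,\eta\rangle$. This number has the sign of $d_i$ and modulus at least $1/2$. Hence $d_i\langle a_i,v^S\rangle\ge d_i^2/2$.
- If $i\notin S$, then $\langle a_i,v^S\rangle=-x_i^*+((A^\top A-I)z)_i$, and $-d_ix_i^*\ge d_i^2$.

We sum over $i$ and apply H1 on the union of $S$ and the support of $x^*$. This gives
$$\langle Ad,v^S\rangle\ge\tfrac12\|d\|^2-\sqrt{2s/M}\,\|d\|\|z\|\ge\tfrac14\|d\|^2.$$
The last step uses $\|z\|\le C\sqrt{K\ell}$, $\|d\|\ge c\sqrt K$ and (2.1). So the derivative is at least $c\sqrt K$.

Lemma 4.1 now applies with $\nu=c\sqrt K\le K$, $\Gamma=C\sqrt\ell$ and $\beta=C\delta$. The points of $I$ satisfying (4.5) have measure at most $C\delta\sqrt\ell$, and hence probability at most $C\delta\ell$.

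*Case 2: $q<C_3\ell$.* Here $K\le C\ell$. In a failure, Items (iii) and (iv) of Lemma 2.5 and Proposition 3.3 show that, for some $k\le K$, the best $k$-set satisfies $T\le C\ell$ and
$$|T-U|\le h:=C\ell^2s/M. \tag{4.6}$$

Fix $k$, a $k$-set $S$, and signs $\varsigma\in\{-1,1\}^S$. Let $\mathcal C$ be the set of $b$ for which $S$ is the unique best $k$-set and its coefficients have the signs $\varsigma$. Put $e:=A_S\varsigma/\|A_S\varsigma\|$. Condition on the component of $\eta$ orthogonal to $e$, and let $t:=\langle\eta,e\rangle$.

By Lemma 2.6, the resulting line meets $\mathcal C$ in a half-line unbounded above, or not at all. On this half-line $U$ is constant, while $T$ increases at rate at least $1/(2\sqrt K)$. So (4.6) holds on an interval of length at most $4\sqrt K\,h$.

On $\mathcal G$ we have $|t|\le8\sqrt{K\ell}$. The standard normal density at $t$ is at most $1+|t|$ times the mass of $[t,\infty)$. Consequently,
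$$\mathbb P\big(\mathcal C\cap\mathcal G\cap\{|T-U|\le h\}\big)\le CK\sqrt\ell\,h\;\mathbb P(\mathcal C).$$
For each $k$, the sets $\mathcal C$ are disjoint. Summing over them and over $k\le K$ bounds the probability by
$$CK^2\sqrt\ell\,h\le C\ell^{9/2}s/M\le C\ell\delta,$$
since $\ell^3\le\sqrt s$. This completes the proof. ∎

For Gaussian or random sign matrices, Item (i) gives success with probability tending to one whenever $s=o(m^{2/3}/\log^{8/3}n)$. Item (ii) covers, for example, $\sigma^2=\tau^2(m+\sqrt m\log m)$ with $s\ge\sqrt m\log m$. For this choice $\|\eta\|\le\sigma$ with probability tending to one.

The exactness result [17, Proposition 5.5], recalled in the introduction, gives the following consequence.

**Corollary 4.3.** *With the probabilities of Theorem 4.2, Algorithm 1 returns an optimal solution of problem (1.3) for every $\lambda>\lambda^*$.*

## 5. Hardness of problem (1.2) above the threshold

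This section shows that the exponent $2/3$ is optimal. We use the bit model that is customary in smoothed analysis. The matrix $A$ is rational, and an algorithm may request any entry of $b$, or $\sigma$, to accuracy $2^{-j}$ at cost $j$.

We reduce from the following NP-complete problem [12]: given a graph of maximum degree at most three on $n_0$ vertices and an integer $1\le k\le n_0$, decide whether it has an independent set of size $k$.

Fix a rational $\varepsilon\in(0,1/3)$ and an integer $\kappa\ge1$. We may assume that $n_0$ is large. Let $m$ be the least power of $4$ with $m\ge n_0^{4/\varepsilon}$, and set
$$n:=m^\kappa,\qquad\ell:=\log n,\qquad p:=\Big\lfloor\frac{m^{2/3+\varepsilon}}{4n_0}\Big\rfloor,\qquad\vartheta:=\frac p{25m}.$$

Let $\mathbf e_v$ denote the coordinate vectors of $\mathbb R^{n_0}$. Form a matrix $W$ with one column $\mathbf e_u-\mathbf e_v$ for each edge $uv$, and $3-\deg v$ columns $\mathbf e_v$ for each vertex $v$. It has between $n_0$ and $3n_0$ columns, and $WW^\top=3I-Q$, where $Q$ is the adjacency matrix. Using $p$ copies of $W$, define
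$$A_0:=I+E,\qquad E:=\frac1{5\sqrt m}\begin{pmatrix}0&W\ \cdots\ W\\0&0\end{pmatrix}.$$
The first $n_0$ indices correspond to the vertices. The order $s_0$ of $A_0$ satisfies $n_0p\le s_0\le4n_0p\le m^{2/3+\varepsilon}$.

Let $A$ be block diagonal with blocks $A_0$ and $A_1$, where $A_1$ has size $(m-s_0)\times(n-s_0)$. The first $m/4$ rows of $A_1$ have independent random entries $\pm2/\sqrt m$, and its other rows vanish. Since $\|E_\Lambda\|\le\sqrt{2\,\#\Lambda/(25m)}$, the block $A_0$ satisfies H1 with $M=m$. Hence $A$ satisfies H1 with $M=c_*m/\log n$, with probability $1-o(1)$, for an absolute constant $c_*>0$. If $\kappa=1$, one may instead take $A_1=I$ and $M=m$.

Finally, put $\rho:=s_0/(k+\vartheta/2)$. On the vertex indices, let $x^*$ equal the integer nearest to $\sqrt{(1+3\vartheta)\rho}$. Let it equal $m$ on the other indices of $A_0$, and $0$ on those of $A_1$.

**Lemma 5.1.** *Suppose this matrix $A$ satisfies H1 with $M=c_*m/\log n$. Let $\eta\sim N(0,I)$ and $\sigma=\|\eta\|$. With probability $1-o(1)$, the following hold:*

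(i) *If the graph has an independent set of size $k$, then $H(\sigma)\le s_0-k$.*

(ii) *Otherwise, $R(S)>\sigma^2+1$ for every $S$ with $\#S\le s_0-k$.*

*Proof.* Split $\eta=(\eta',\eta'')$ and $b=(b',\eta'')$ according to the two blocks, and let $\hat x:=A_0^{-1}b'$. Note that $\|E\|\le1/2$. With probability $1-o(1)$,
$$\max_{i\le s_0}|\hat x_i-x_i^*|\le C\sqrt\ell,\qquad\big|\|\eta'\|^2-s_0\big|\le C\sqrt{s_0\ell},\qquad\|A_1^\top\eta''\|_\infty\le C\sqrt\ell.$$
We work on this event.

Let $\#S\le s_0$. Suppose that $S$ omits the set $V$ of indices of $A_0$ and contains $j$ indices of $A_1$. By H1, these $j$ columns reduce the squared residual by at most $C\ell j$. Hence
$$R(S)-\sigma^2=D(V)-s_0+O\big(\sqrt{s_0\ell}+\ell j\big), \tag{5.1}$$
where
$$D(V):=\min\{\|A_0z\|^2:z_V=\hat x_V\}=\hat x_V^\top\big[((A_0^\top A_0)^{-1})_{VV}\big]^{-1}\hat x_V.$$
If $V$ contains an index other than a vertex, then $D(V)\ge cm^2$, and $R(S)>\sigma^2+1$. We may therefore restrict attention to sets $V$ of vertices.

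Since $E^2=0$, we have $A_0^{-1}=I-E$. The vertex block of $(A_0^\top A_0)^{-1}$ is thus
$$I+\vartheta WW^\top=(1+3\vartheta)I-\vartheta Q.$$
Its principal submatrices have inverses of norm at most one. A Neumann expansion gives
$$D(V)=\rho\,\gamma(V)+O\big(n_0\sqrt{s_0\ell}\big),\qquad\gamma(V):=\sum_{i\ge0}\Big(\frac\vartheta{1+3\vartheta}\Big)^i\mathbf 1^\top(Q_{VV})^i\mathbf 1.$$
All terms of the series are nonnegative. If $V$ is independent, then $\gamma(V)=\#V$. Otherwise $\gamma(V)\ge\#V+\vartheta$.

If $\#S\le s_0-k$, then $\#V\ge k+j$, and in particular $j\le n_0$. So (5.1) becomes
$$R(S)-\sigma^2=\rho\big(\gamma(V)-k-\vartheta/2\big)+O\big(n_0^{3/2}\sqrt{p\ell}\big). \tag{5.2}$$
The main term equals $-\rho\vartheta/2$ when $V$ is an independent set of size $k$. It is at least $\rho\vartheta/2$ for every other $V$ with $\#V\ge k$.

Since $\rho\ge p/2$, we have $\rho\vartheta/2\ge p^2/(100m)$. The ratio of this margin to the error in (5.2) is at least
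$$\frac{c\,p^{3/2}}{m\,n_0^{3/2}\sqrt\ell}\ge\frac{c\,m^{3\varepsilon/2}}{n_0^3\sqrt\ell}\ge\frac{c\,m^{3\varepsilon/4}}{\sqrt\ell},$$
which tends to infinity. Both items follow. ∎

**Theorem 5.2.** *Fix $\varepsilon>0$ and an integer $\kappa\ge1$. Consider pairs $(A,x^*)$ such that*

- *$A\in\mathbb Q^{m\times n}$, with $n=m^\kappa$, satisfies H1 with $M=c_*m/\log n$;*
- *$x^*\in\{0,\dots,m\}^n$ and $\|x^*\|_0\le m^{2/3+\varepsilon}$.*

*Let $\eta\sim N(0,I)$ and $\sigma=\|\eta\|$. Suppose a randomized polynomial-time algorithm, given $(A,b,\sigma)$, outputs $H(\sigma)$ with probability at least $2/3$ for every such pair. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*The same conclusion holds if the algorithm instead outputs the support of an optimal solution of (1.2), or of (1.3) with some $\lambda\ge m^3$.*

*Proof.* By decreasing $\varepsilon$, we may assume that it is rational and less than $1/3$. The construction above takes randomized polynomial time. Gaussian samples can be generated to any requested precision by drawing further random bits on demand.

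By Lemma 5.1, testing whether $H(\sigma)\le s_0-k$ decides the independent set problem with probability $2/3-o(1)$. Repetition and a majority vote give $\mathrm{NP}\subseteq\mathrm{BPP}$. An optimal support of (1.2) reveals $H(\sigma)$, so it decides the problem as well.

Now consider (1.3). In case (i) of Lemma 5.1 its optimal value is at most $s_0-k$, and so is the size of an optimal support. In case (ii), we may assume $\sigma\le1.2\sqrt m$. Every $x$ with $\|x\|_0\le s_0-k$ then has $\|Ax-b\|-\sigma\ge1/(3\sqrt m)$. Its objective value is at least $m^2/18$, whereas that of $x^*$ is $s_0$. The size of an optimal support again separates the two cases. ∎

**Remark 5.3.** On data of this kind, Algorithm 1 can be run in the same bit model. Each of its tests is the sign of one of $n^{O(s)}$ polynomials in $\eta$ of degree at most two, with rational coefficients of polynomial length. By the Carbery–Wright inequality [5] and a union bound, with probability $1-o(1)$ each polynomial either vanishes identically or exceeds $2^{-\mathrm{poly}}$ in modulus. Polynomially many digits therefore decide all the tests.

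**Remark 5.4.** For the nonrandom level $\sigma^2=m+\sqrt m\log m$, equation (5.2) acquires an additional error $O(\sqrt m\,\ell)$. The margin $p^2/(100m)$ dominates it if $2/3$ is replaced by $3/4$ in the definition of $p$, with $\varepsilon<1/4$. For this level, the same proof gives hardness at sparsity $m^{3/4+\varepsilon}$.

## 6. Conclusions

For matrices with restricted isometry constants of the optimal order and Gaussian noise of known norm, the constrained $\ell_0$ problem changes its complexity at sparsity $m^{2/3+o(1)}$. Below this point a greedy exchange algorithm finds an optimal solution, whatever the sizes of the signal entries. Above it, the problem is NP-hard under randomized reductions. The exact penalty problem (1.3) has the same threshold.

Three questions remain open. The hardness result is a worst case over matrices satisfying H1, and it does not decide what happens for a Gaussian matrix beyond $m^{2/3}$. For a nonrandom noise level, our bounds place the critical exponent only in $[2/3,3/4]$. Finally, we have not treated the $\ell_1$ constraint studied in [17].

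## 7. Appendix: Proof of Proposition 2.3

Fix a best $k$-set $S'$, with coefficients $x'$. Let $S$ be a set at which stage $k$ makes an exchange, and put $g:=R(S)-R_k$. The exchange decreases $g$ by more than $U^2/m$. In particular, $g>0$ and $U^2<mg$.

The second inequality of (2.2) gives $g\le2kU^2$. Hence each exchange multiplies $g$ by at most $1-1/(2km)$.

The first inequality of (2.2) gives
$$g+(1-\theta)\|x'_{V'}\|^2\le2\sqrt k\,U\,\|x'_{V'}\|.$$
It follows that $\|x'_{V'}\|^2\le5kU^2\le5kmg$ and $g\le4km\|x'_{V'}\|^2$. Taking $i\in V'$ with $|x_i'|$ largest, we obtain
$$\frac{|x_i'|^2}{5m^3}\le g\le5m^3|x_i'|^2.$$
Thus, at every exchange, $g$ lies in one of at most $k$ fixed intervals whose endpoints have ratio $25m^6$. By the geometric decrease of $g$, each interval accounts for at most $Ckm\log m$ exchanges. ∎
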